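# The Memory–Sample Tradeoff for Composite Problems with a Random Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $h(x)+P(\mathbb E[M]x)$, where $h$ is smooth, $P$ may be nonconvex and extended real-valued, and the $n\times n$ matrix $M$ is seen only through a stream of samples. The existing method for this model stores the running average of the samples. We determine what such storage is worth. Suppose that $\mathbb E[M]$ is well conditioned, the noise is sub-Gaussian in operator norm with parameter $\sigma\ge1$, the initial sublevel set is bounded, and the initial gap is at most $\Delta\in[2\varepsilon^2,1]$. With $b$ bits of memory per matrix entry and a nearly linear workspace, an $\varepsilon$-critical point can be found from
$$\sigma^2\big(\varepsilon^{-2}+2^{-b}\Delta\,\varepsilon^{-3}\big)$$
samples, up to logarithmic factors. Conversely, in dimension $n\gtrsim\varepsilon^{-2}\ln^2(Q/\varepsilon)$, this many samples are needed by every algorithm that has $bn^2$ bits, takes at most $Q$ steps, and accesses $h$ and $P$ through first-order and proximal oracles. This holds even if the algorithm sees each sampled matrix in full. Our method attains the tradeoff by storing only the *least* significant digits of the averaged matrix.

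## 1 Introduction

### 1.1 Problem Formulation

Greenstein and Hallak [1] introduced the model
$$\min_{x\in\mathbb R^n}\ F(x):=h(x)+P(Ax),\qquad A=\mathbb E[M].\tag{P}$$
Here $h$ is smooth, and $P$ is proper, lower semicontinuous (l.s.c.) and prox-tractable. The operator $A$ is known only through i.i.d. samples of $M$. As in [1], we take it to be square and invertible.

The ISAD method of [1] is designed for streaming data, yet it maintains an estimate of all $n^2$ entries of $A$. Stochastic methods for smooth compositions can instead work with a few vectors, such as an estimate of $Ax$. It is therefore natural to ask whether storing the operator is necessary, and what can be done with part of that storage.

We answer both questions in terms of the number of samples needed to reach an $\varepsilon$-critical point. Under Assumption 1 below, in high dimension and with $\sigma=\Delta=1$, the answer is as follows, up to logarithmic factors.

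| Memory in bits | Optimal number of samples |
|---|---|
| from nearly linear up to $O(n^2)$ | $\varepsilon^{-3}$ |
| $bn^2$, with $1\le b\le\log_2(1/\varepsilon)$ | $2^{-b}\varepsilon^{-3}$ |
| $n^2\log_2(1/\varepsilon)$ or more | $\varepsilon^{-2}$ |

The upper bounds are attained by the *Residue Sampling Proximal (RSP)* method.

> **RSP (Algorithm 1) outline.**
> 1. **Encoding:** Estimate $A$ accurately, a few columns at a time, and keep only the last digits of each entry.
> 2. **Decoding:** When an accurate product with $A$ is needed, recover the missing leading digits from a small new batch.
> 3. **Proximal update:** Take proximal steps in $y=Ax$, and update the products recursively between decodings.

### 1.2 Literature Review

**Augmented Lagrangian literature.** Deterministic versions of (P) were studied in [2, 3]. For a sampled operator, [1] proves that the accumulation points of a bounded ISAD sequence are almost surely critical. It gives no finite-sample bound and does not consider memory.

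**Stochastic composition and expectation constraints literature.** For smooth compositions, recursive variance reduction [4, 5] gives $O(\varepsilon^{-3})$ samples [6]. For smooth expectation equality constraints, the bound $O(\varepsilon^{-5})$ of [7] was recently improved to $O(\varepsilon^{-3})$ under Lipschitz second derivatives [8]. These results do not cover an arbitrary l.s.c. outer function. The $\Omega(\varepsilon^{-3})$ bound of [9] concerns algorithms that see a sample only through gradients. It does not apply to (P), where we show that about $\varepsilon^{-2}$ samples suffice given enough memory.

**Memory-constrained learning and optimization literature.** Memory–sample lower bounds are known for parity learning [10] and noiseless regression [11, 12]. Memory–query lower bounds are known for convex optimization and feasibility problems [13, 14, 15]. These works concern other problems, and we know of no published memory–sample tradeoff for (P).

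**Tools.** Storing residues and decoding them from side information is the idea of Wyner–Ziv coding [16]. We use the rotated modulo quantizer from distributed mean estimation [17, 18], with future samples as the side information. Our recursive estimator is that of [4, 5]. The lower bound uses a randomly rotated chain as in [19], a division of the run into periods as in [13], and the I-MMSE formula [20].

### 1.3 Contribution

- **A method for every memory budget.** Under Assumption 1, RSP attains the stated sample bound for any prox-tractable $P$ (Theorem 1). Boundedness of its iterates is proved, not assumed.
- **A matching lower bound.** In high dimension, no oracle algorithm with the same memory and polynomially many steps improves on RSP by more than logarithmic factors (Theorem 2). The constant in the exponent of $2^{-b}$ is exact.
- **The role of nonconvexity.** If $h$ and $P$ are convex, nearly linear memory already gives $\sigma^2\varepsilon^{-2}$ samples, up to logarithmic factors (Proposition 1).

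### 1.4 Notation and Basic Definitions

The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\partial P$ for the limiting subdifferential and
$$\operatorname{prox}_{\vartheta P}(y)=\operatorname*{argmin}_{v}\Big\{P(v)+\tfrac1{2\vartheta}\|v-y\|^2\Big\}.$$
We call $P$ *prox-tractable* if this set is nonempty for all $y$ and all $\vartheta>0$. The set is then compact, and the proximal oracle returns its lexicographically smallest element. Entropy and mutual information are measured in nats. The constants $c,C>0$ may change from line to line.

## 2 Mathematical Ingredients

### 2.1 The problem class

**Assumption 1 (blanket assumption).** The parameters satisfy $\Lambda\ge2$, $\sigma\ge1$, $0<\varepsilon\le1/2$ and $2\varepsilon^2\le\Delta\le1$. Moreover:

1. The samples $M^1,M^2,\dots$ are i.i.d., $\|A\|\le\Lambda$, $\|A^{-1}\|\le\Lambda$, and $\mathbb E\exp(\|M-A\|^2/\sigma^2)\le2$.
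2. The gradient $\nabla h$ is $\Lambda$-Lipschitz, and $\|\nabla h(0)\|\le\Lambda$.
3. The function $P$ is proper, l.s.c. and prox-tractable.
4. The value $F(0)$ is finite, $F(0)-\inf F\le\Delta$, and $F(x)\le F(0)$ implies $\|x\|\le\Lambda$.

**Definition 1 ($\varepsilon$-critical point).** A point $x$ is $\varepsilon$-critical if there exist $y,z$ such that
$$-z\in\partial P(y),\qquad\|\nabla h(x)-A^Tz\|\le\varepsilon,\qquad\|Ax-y\|\le\varepsilon.$$

For $\varepsilon=0$ these are the conditions in [1, Theorem 2].

### 2.2 Algorithms with bounded memory

**Definition 2 ($S$-bit algorithm).** An $S$-bit algorithm holds a string of $S$ bits. It can also read, at no cost, a random seed, a step counter and the latest sample, initially $M^1$. At each step it uses these data to choose one of four actions:

1. replace the latest sample by the next one;
2. query $h$ at $x$, and receive $h(x)$ and $\nabla h(x)$;
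3. query $P$ at $y$ with a step $\vartheta>0$, and receive $P(y)$, the proximal point, and $\nabla P(y)$ if it exists;
4. stop and output a point.

It then overwrites the string by any measurable function of what it saw during the step.

There is no limit on computation within a step, and one sample may be used in many queries.

### 2.3 The tradeoff

Set $\ell=\ln(n\sigma/\varepsilon)$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $b\ge0$. There is a constant $C$, depending only on $\Lambda$, such that RSP uses at most $bn^2+Cn\ell$ bits, $C\Delta\varepsilon^{-2}$ queries and*
$$C\ell^5\sigma^2\big(\varepsilon^{-2}+2^{-b}\Delta\varepsilon^{-3}\big)$$
*samples. It outputs an $\varepsilon$-critical point with probability at least $2/3$.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\le c$, $\sigma\ge1$, $2\varepsilon^2\le\Delta\le1$, $b\ge0$, $Q\ge2$ and $n\ge C\varepsilon^{-2}\ln^2(Q/\varepsilon)$. Suppose that an algorithm uses at most $bn^2$ bits, $Q$ steps and $N$ samples. Suppose also that it outputs an $\varepsilon$-critical point with probability at least $2/3$ on every instance satisfying Assumption 1 with $\Lambda=2$. Then*
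$$N\ge c\,\sigma^2\big(\varepsilon^{-2}+2^{-b}\Delta\varepsilon^{-3}\big).$$
*If $2^{-b}\Delta\ge C\varepsilon$, the bound already holds for instances with $h,P\in C^\infty$, Gaussian samples and $\|A-I\|\le C2^b\varepsilon$.*

Thus, when $n\ge C\varepsilon^{-2}\ell^2$, RSP is optimal within a factor $O(\ell^5)$ among algorithms that take polynomially many steps.

**Remark 1 (leading digits).** Take $b=1$ in the last assertion of Theorem 2. The identity is then within $O(\varepsilon)$ of the hard operators. Hence an $n^2$-bit algorithm needs $c\sigma^2\Delta\varepsilon^{-3}$ samples even if it receives, for free, a matrix guaranteed only to be that close to $A$.

**Remark 2 (expectation constraints).** The smooth instances in Theorem 2 can be written as $\min\{h(x)+P(y):\mathbb E[M]x-y=0\}$. An $(\varepsilon/3)$-KKT point of this problem gives an $\varepsilon$-critical point of (P). The lower bound therefore also applies to smooth problems with linear expectation constraints.

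## 3 Residue Sampling Proximal Method

In Sections 3–5, constants depend only on $\Lambda$. Set
$$\xi=\frac{\varepsilon}{7\Lambda^4},\qquad\eta=\frac{\xi}{40\Lambda^9},\qquad\vartheta=\frac1{3\Lambda^3},\qquad q=\Big\lceil\frac{2^{-b}}{\eta}\Big\rceil,\qquad L=\lceil C_0\ell\rceil.$$
The large constant $C_0$ is chosen last. In particular, $L\ge1+2\Lambda^4\ln(1/\eta)$. Real numbers are stored in words of $w=O(L)$ bits.

The method uses two *trackers*, defined in Section 4. One returns approximate products with $A$, and the other with $A^T$.

**Algorithm 1 (RSP).** Run the encoding of Section 4, and set $y_0=x_{-1}=z_{-1}=0$. For $t=0,1,\dots$:

1. Set $x_t=\mathrm{Solve}(A,y_t,x_{t-1})$.
2. Set $z_t=\mathrm{Solve}(A^T,\nabla h(x_t),z_{t-1})$.
3. Set $y_{t+1}\in\operatorname{prox}_{\vartheta P}(y_t-\vartheta z_t)$.
4. If $\|y_{t+1}-y_t\|\le\xi$, stop and output $x_t$.

The run is aborted if it would exceed the budgets in Theorem 1.

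**Algorithm 2 ($\mathrm{Solve}(A,g,v)$).** Repeat the following $L$ times, and then return $v$:

1. Obtain $p\approx Av$ from the tracker.
2. Replace $v$ by $v-\Lambda^{-2}\bar M^T(p-g)$, where $\bar M$ is the mean of $\lceil4\Lambda^6L\sigma^2\rceil$ new samples.

For $A^T$, all matrices are transposed. A product with a sample mean is accumulated one sample at a time, so it occupies $O(n)$ words.

## 4 The Sampling Mechanism

The following standard estimate is proved in the appendix.

**Lemma 1.** *Let $D_i$ be a finite martingale difference sequence of $n\times k$ matrices, with $k\le n$. Let $\nu_i\ge0$ be predictable, with $\sum_i\nu_i^2\le\nu^2$ for a constant $\nu$. Suppose that $\mathbb E[\exp(\|D_i\|^2/\nu_i^2)\mid\mathcal F_{i-1}]\le2$, where $\nu_i=0$ means $D_i=0$. Then*
$$\mathbb P\Big(\Big\|\sum_iD_i\Big\|>\nu\sqrt L\Big)\le2ne^{-L/4}.$$

In particular, the mean of $k$ new samples is within $\sigma\sqrt{L/k}$ of $A$, except with this probability.

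We work on the event $\mathcal E$ on which all the probabilistic estimates invoked below hold. Its probability, and the effect of the finite word length, are treated in the proof of Theorem 1.

**Lemma 2 (full products).** *After an encoding that uses $CL^3\sigma^2\eta^{-2}$ samples, either product $Av$ or $A^Tv$ can be computed with error at most $\eta\|v\|$ from $CL^4\sigma^2q^2$ new samples. The memory used is at most $bn^2+O(nw)$ bits.*

*Proof.* Put $b'=\lfloor b\rfloor-1$. If $2^{b'}<16L$, store nothing and average $\lceil L\sigma^2\eta^{-2}\rceil$ products. This is within the budget, since $\eta^{-1}\le2^bq\le64Lq$.

Suppose now that $2^{b'}\ge16L$. Let $U_0$ be an orthogonal matrix with entries bounded by $\sqrt{2/n}$, such as the discrete Hartley matrix. Let $U$ be $U_0$ times a diagonal matrix of independent random signs. If a matrix $E$ is independent of the signs, Hoeffding's inequality gives, for each entry,
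$$|(UE)_{ij}|\le\|E\|\sqrt{L/n}\tag{1}$$
except with probability $2e^{-L/4}$. This applies to the error of any mean of a fixed number of new samples.

Split the columns into at most $w$ blocks of at most $\lceil n/w\rceil$ columns each. One block of words occupies at most $n^2+nw$ bits. Put $\omega=\eta/\sqrt{nL}$.

*Encoding.* Treat the blocks one after another. For each block, compute the mean $\bar M$ of $\lceil4wL\sigma^2\eta^{-2}\rceil$ new samples. Its error is at most $\eta/(2\sqrt w)$. Round each entry of $U\bar M/\omega$ to a neighboring integer, independently and without bias. Let $\Gamma$ be the resulting $n\times n$ integer matrix. Store only $\Gamma$ modulo $2^{b'}$, which takes $b'n^2$ bits.

The errors of the block means form a matrix of norm at most $\eta/2$. Given these means, the rounding errors are independent, centered and bounded by $1$. Their matrix has norm at most $C\sqrt n$ with probability at least $0.99$ [21, Theorem 4.4.5]. Hence $\hat A:=\omega U^T\Gamma$ satisfies
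$$\|\hat A-A\|\le\eta/2+C\eta/\sqrt L\le\eta.$$

*Decoding.* For each block, compute the mean $\tilde M$ of $\lceil16L^3\sigma^24^{-b'}\eta^{-2}\rceil$ new samples. Its error is at most $2^{b'}\eta/(4L)$. By (1), each entry of $U\tilde M/\omega$ differs from the corresponding entry of $\Gamma$ by at most
$$\frac L\eta\Big(\frac{2^{b'}\eta}{4L}+\eta\Big)+1\le\frac38\,2^{b'}.$$
So that entry of $\Gamma$ is the nearest integer with the stored residue. We recover the block, add its contribution to $\hat Av$ or $\hat A^Tv$, and erase it. Since $4^{-b'}\eta^{-2}\le16q^2$, all blocks together use at most $CL^4\sigma^2q^2$ samples. ∎

**Definition 3 (tracker).** The tracker for $A$ receives adaptively chosen vectors $v_1,v_2,\dots$ and returns $p_1,p_2,\dots$. If $i\le L$ or $q$ divides $i$, then $p_i$ is a full product. Otherwise,
$$p_i=p_{i-1}+\bar M(v_i-v_{i-1}),$$
where $\bar M$ is the mean of $k_i=\lceil L\sigma^2q(1+\|v_i-v_{i-1}\|^2/\eta^2)\rceil$ new samples. The tracker for $A^T$ is defined by transposition.

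**Lemma 3.** *The tracker satisfies $\|p_i-Av_i\|\le\eta(1+\max_{j\le i}\|v_j\|)$. Its first $\bar\imath$ calls use at most*
$$CL^4\sigma^2\Big(Lq^2+q\,\bar\imath+q\eta^{-2}\sum_{L<i\le\bar\imath}\|v_i-v_{i-1}\|^2\Big)$$
*samples.*

*Proof.* The error accumulated since the last full product is a martingale. Each sample of call $i$ contributes a difference with parameter $\sigma\|v_i-v_{i-1}\|/k_i$. The squared parameters of one call sum to at most $\eta^2/(Lq)$, and fewer than $q$ calls are involved. Lemma 1 bounds this error by $\eta$, and Lemma 2 bounds the error of the full product. The sample count follows by adding the $k_i$ to the cost of at most $L+\bar\imath/q$ full products. ∎

## 5 Algorithm Analysis

Put $f(y)=h(A^{-1}y)$ and $\Psi=f+P$, so that $\Psi(y)=F(A^{-1}y)$. The gradient $\nabla f(y)=A^{-T}\nabla h(A^{-1}y)$ is $\Lambda^3$-Lipschitz.

*Proof of Theorem 1.* We proceed through four milestones.

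**Milestone 1: the linear systems.** Suppose that $\Psi(y_s)\le\Psi(0)$ for all $s\le t$. Milestone 2 will close this induction.

In a call of Solve, call the exact solution of the linear system the *target*. Let $\delta_i$ be the distance from the $i$th inner iterate to the target, and let $e$ bound the tracker error. The mean in Algorithm 2 has error at most $1/(2\Lambda^3)$, and $\|I-\Lambda^{-2}A^TA\|\le1-\Lambda^{-4}$. Therefore
$$\delta_{i+1}\le(1-\Lambda^{-4})\delta_i+\Lambda^{-2}\Big(\Lambda e+\frac{\Lambda\delta_i+e}{2\Lambda^3}\Big)\le\Big(1-\frac1{2\Lambda^4}\Big)\delta_i+e.\tag{2}$$

We claim that all tracked vectors have norm at most $7\Lambda^3$, and that each call ends within $17\Lambda^7\eta\le1$ of its target. We argue by induction over the inner steps.

The target $A^{-1}y_t$ has norm at most $\Lambda$. Once $\|x_t\|\le\Lambda+1$, the target $A^{-T}\nabla h(x_t)$ has norm at most $2\Lambda^3$. Each call starts at $0$ or within $1$ of an earlier target, so $\delta_0\le5\Lambda^3$. By Lemma 3 we may take $e=8\Lambda^3\eta$. Then (2) gives
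$$\delta_i\le\max\{\delta_0,16\Lambda^7\eta\}\ \text{ for all }i,\qquad\delta_{L-1},\delta_L\le17\Lambda^7\eta.\tag{3}$$
This proves the claim. In particular,
$$\|z_t-\nabla f(y_t)\|\le17\Lambda^7(1+\Lambda^2)\eta\le34\Lambda^9\eta<\xi.$$

**Milestone 2: descent and criticality.** Write $g_t=y_{t+1}-y_t$. The definition of the proximal step gives
$$P(y_{t+1})+\langle z_t,g_t\rangle+\tfrac1{2\vartheta}\|g_t\|^2\le P(y_t).$$
Adding the descent lemma for $f$ yields
$$\Psi(y_{t+1})\le\Psi(y_t)-\Lambda^3\|g_t\|^2+\xi\|g_t\|.$$
If $\|g_t\|\ge\xi/2$, the right-hand side is at most $\Psi(y_t)-\|g_t\|^2$. This covers every nonfinal iteration and closes the induction. It also shows that the squared nonfinal steps sum to at most $\Delta$, and that there are at most $C\Delta\eta^{-2}$ iterations.

At the final iteration put $y=y_{t+1}$ and $z=z_t+g_t/\vartheta$. Fermat's rule gives $-z\in\partial P(y)$. Using only $\|g_t\|\le2\xi$, we obtain
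$$\|Ax_t-y\|\le17\Lambda^8\eta+2\xi\le\varepsilon,\qquad\|\nabla h(x_t)-A^Tz\|\le17\Lambda^8\eta+6\Lambda^4\xi\le\varepsilon.$$

**Milestone 3: the number of samples.** For $t\ge1$, both targets move by at most $C(\|g_{t-1}\|+\eta)$. By (3), the same bound holds for every tracker increment in iteration $t$. Each tracker therefore has
$$\bar\imath\le CL\Delta\eta^{-2},\qquad\sum_{i>L}\|v_i-v_{i-1}\|^2\le CL\Delta.$$
Apply Lemma 3, and add the samples of the encoding and of Algorithm 2. The total is at most
$$CL^5\sigma^2\big(\eta^{-2}+q^2+q\Delta\eta^{-2}\big)\le CL^5\sigma^2\big(\eta^{-2}+2^{-b}\Delta\eta^{-3}\big).$$
So the run is not aborted on $\mathcal E$.

**Milestone 4: probability and word length.** Include in $\mathcal E$ the bound $\|M^i-A\|\le\sigma\sqrt L$ for every sample used. Apart from the estimate of probability $0.99$, the capped run invokes at most $Cn^2L^5\sigma^2\eta^{-3}$ estimates. Each fails with probability at most $2ne^{-L/4}$. Hence $\mathbb P(\mathcal E)\ge2/3$ when $C_0$ is large.

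On $\mathcal E$, the dimension, the number of steps and all stored numbers are at most $e^L$ in absolute value. Fixed-point words of $w=O(L)$ bits therefore perturb each sample mean, tracker output and stored vector by at most $e^{-L}$. This is negligible relative to $\eta$ and $\omega$.

We let $y_t$ denote the exact proximal point. Rounding its stored copy amounts to a perturbation of $z_t$, of the next target and of the stopping test. All these perturbations fit within the slack left above: $3/8<1/2$ in the decoding, the choice of $e$, $34<40$, and the thresholds $\xi/2$ and $2\xi$.

Besides the memory of Lemma 2, the method stores $O(n)$ words. ∎

### 5.1 RSP for Convex Problems

**Proposition 1.** *Suppose that Assumption 1 holds and that $h$ and $P$ are convex. Then $Cn\ell$ bits and $C\ell^5\sigma^2\varepsilon^{-2}$ samples suffice to find an $\varepsilon$-critical point with probability at least $2/3$.*

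*Proof.* Run RSP with $b=0$, a common $L$, and tolerances $\varepsilon_i=2^{-i}$ for $i=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$. Start each run from the point $y_t$ at which the previous run stopped. The proof above needs only $\Psi(y_0)\le\Psi(0)$, and it uses $\Delta$ only to bound the sum of squared nonfinal steps.

Consider run $i\ge2$. The previous run stopped at its starting point, and the proximal map is nonexpansive. So its first step has length at most $C\varepsilon_i$. At the end of that step, $\Psi$ has a subgradient of norm at most $C\varepsilon_i$. By convexity and boundedness of the sublevel set, the remaining gap is at most $C\varepsilon_i$.

Thus $\Delta$ may be replaced by $C\varepsilon_i$, and run $i$ uses $C\ell^5\sigma^2\varepsilon_i^{-2}$ samples. These costs sum geometrically. Nothing is encoded, so the union bound of Milestone 4 covers all runs. ∎

## 6 The Lower Bound

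Constants in this section are absolute.

The hard instance is a chain of *gates*. To pass gate $k$, the algorithm must compute the product of $A$ with a new random vector, which is disclosed only after gate $k-1$ has been passed. The length of this vector is random and ranges over $J+1$ dyadic scales. A fast algorithm must be prepared for all the scales at once. We show that each scale costs one bit per entry of $A$.

### 6.1 A chain with gates

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $K=400\|\psi'\|_\infty\ge400$, and define
$$R_r(t)=\int_{-\infty}^t\psi(s+4)\big(1-\psi(s-r+1)\big)\,ds,$$
$$G_\alpha(t)=\int_0^t2s\,\psi(s)\Big(1-\psi\Big(\frac s{2\alpha}\Big)\Big)ds,\qquad\Phi(t)=\int_0^t(s-1)\psi(s)\,ds.$$
For $r,\alpha\ge2$ these functions are nonnegative and nondecreasing, with uniformly bounded second derivatives. They also have the following properties.

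- $R_r\le r+4$ and $R_r'\le1$. Moreover, $R_r'=1$ on $[-2,r]$ and $R_r'=0$ on $[r+1,\infty)$.
- $G_\alpha=0$ on $(-\infty,1]$ and $G_\alpha'(t)=2t$ on $[2,2\alpha]$. Moreover, $G'_\alpha\le8\alpha$ and $G_\alpha\le16\alpha^2$.
- $\Phi=0$ on $(-\infty,1]$, $\Phi(t)\le t^2/2$ and $\Phi'(t)\le|t|$. Moreover, $t-\Phi'(t)\in[1,2]$ for $t\ge1$.

Write $x=(u,a)\in\mathbb R^m\times\mathbb R^{n'}$, where $m+n'=n$. Take orthonormal families $d_1,\dots,d_T\in\mathbb R^m$ and $e_1,\dots,e_T\in\mathbb R^{n'}$. Put $u_k=\langle u,d_k\rangle$ and $a_k=\langle a,e_k\rangle$.

Let $A=\operatorname{diag}(I+B,I)$, and take a parameter $\rho$ and radii $r_k\in[8K,\rho]$. We call these data *admissible* if
$$\|B\|\le\tfrac12,\qquad\sum_kr_k\le\Delta\rho^2.$$
Put $r_{T+1}=0$ and $\alpha_k=\sqrt{r_k+r_{k+1}}$. Define the switches $s_0=1$ and $s_k=\psi(a_k/\alpha_k)$, and the functions
$$V(x)=\sum_{k=1}^T\Big[G_{\alpha_k}(a_k)+3s_{k-1}R_{r_k}(u_k)+3s_k\big(r_k+4-R_{r_k}(u_k)\big)\Big]+3\sum_{k=2}^T\psi(a_k)R_3(a_{k-1}),$$
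$$W(x)=V(x)+\sum_{k=1}^T\Phi(u_k).$$
With $\rho_1=C_1\rho$ for a large constant $C_1$, the instance is
$$h(x)=\tfrac12\|x\|^2+\tfrac12\psi\Big(\frac{\|u\|}{2\rho}\Big)\|u\|^2-\Big(1-\psi\Big(\frac{\|x\|}{\rho_1}\Big)\Big)W(x),$$
$$P=\sum_{k=1}^TP_k,\qquad P_k(u,a)=3\Big(1-\psi\Big(\frac{\|u-r_k(I+B)d_k\|}K\Big)\Big)R_3(1-a_k).$$

The $k$th *gate* is the set
$$\mathcal G_k=\{(u,a):\|u-r_k(I+B)d_k\|<2K\}.$$
The function $P_k$ is nonnegative and vanishes outside $\mathcal G_k$. For admissible data, the centers $r_k(I+B)d_k$ have norm at least $4K$ and are more than $4K$ apart. So the gates have disjoint closures, and $P(0)=0$.

The next three lemmas assume admissible data.

**Lemma 4 (regularity).** *The gradient $\nabla h$ is $C$-Lipschitz, $\|\nabla h(0)\|=3$, and $F(0)-\inf F\le C\Delta\rho^2$. If $F(x)\le F(0)$, then $\|x\|\le2\rho_1$. If $\|x\|\ge\rho_1$, then $\|\nabla h(x)\|>4$.*

*Proof.* The listed properties give $0\le V\le C\sum_kr_k$, $|\partial_{a_k}V|\le C\alpha_k$ and $|\partial_{u_k}V|\le3$. Thus $\|\nabla V\|\le C\rho$.

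In the coordinates $(u_k,a_k)$, the Hessian of $V$ has at most five nonzero entries per row. These entries are bounded, because $r_k+r_{k+1}+8\le2\alpha_k^2$. On the ball of radius $2\rho_1$ we also have $W\le C\rho_1^2$ and $\|\nabla W\|\le C\rho_1$. Hence $\nabla^2h$ is bounded. Direct evaluation gives $\nabla h(0)=(-3d_1,0)$.

Next, $F(0)=-V(0)\le0$ and $F\ge-V$, which bounds the gap. For $\|x\|\ge2\rho_1$ we have $F(x)\ge\|x\|^2/2>0$.

The second term of $h$ has gradient $(\lambda u,0)$, where $\lambda\ge0$. Here $\lambda=0$ for $\|u\|\le2\rho$, and $\lambda=1$ for $\|u\|\ge4\rho$. Since $W\ge0$ and its cutoff is radially nonincreasing,
$$\langle\nabla h(x),x\rangle\ge\|x\|^2+(\lambda-1)\|u\|^2-C\rho\|x\|\ge\|x\|^2-16\rho^2-C\rho\|x\|.$$
This $C$ does not depend on $C_1$. The last assertion follows when $C_1$ is large. ∎

**Lemma 5 (critical points).** *If $x$ is $\frac14$-critical, then $\|x\|<\rho_1$ and $a_T>1$.*

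*Proof.* Since $P$ is smooth, there is $y$ with $\|Ax-y\|\le\frac14$ and $\|\nabla h(x)+A^T\nabla P(y)\|\le\frac14$. We have $\|\nabla_uP\|\le21/400$ and $\|\nabla_aP\|\le3$. Therefore
$$\|\nabla_uh(x)\|<\tfrac12,\qquad\|\nabla h(x)\|\le4.$$
By Lemma 4, $\|x\|<\rho_1$, so the cutoff of $W$ equals $1$ near $x$.

Every term of $V$ is nondecreasing in $a_k$, and $P$ is nonincreasing in $a_k$. With $a_{T+1}=0$, it follows that
$$-\tfrac14\le a_k-G'_{\alpha_k}(a_k)-3\psi(a_{k+1})R_3'(a_k)+\partial_{a_k}P(y).\tag{4}$$
The last three terms are nonpositive. Hence $a_k\ge-\frac14$ and $a_k\notin[2,2\alpha_k]$.

Call $k$ *low* if $a_k<2$, and *high* otherwise. Then $s_k=0$ for low $k$, and $s_k=1$ for high $k$. If $k$ were low and $k+1$ high, the right-hand side of (4) would be less than $-1$. So every index after a low one is low.

Suppose that $a_T\le1$, and let $k$ be the first low index. Let $u_\perp$ be the part of $u$ orthogonal to all $d_j$. Then
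$$\nabla_uh(x)=(1+\lambda)u_\perp+\sum_j\big(u_j-\Phi'(u_j)+\lambda u_j\big)d_j-3R'_{r_k}(u_k)d_k.$$
This vector has norm less than $\frac12$. Therefore $u_j<1$ for all $j\ne k$, and consequently $\|u-u_kd_k\|<\frac12$.

The coefficient of $d_k$ is at most $-1$ if $u_k\le-1$, and at least $1$ if $u_k\ge r_k+1$. So $-1<u_k<r_k+1$, which gives $\|u\|\le2\rho$ and $\lambda=0$. The coefficient is then also at most $-1$ for $u_k\in[-1,r_k]$. We conclude that $\|u-r_kd_k\|\le\frac32$.

The first block of $y$ is thus within $\frac52<K$ of the center of $\mathcal G_k$. The $e_k$-coordinate of $y$ lies in $[-\frac12,\frac94]$. Hence $\partial_{a_k}P(y)=-3$, which contradicts (4). ∎

For $1\le k\le T+1$, let $P^{(k)}=\sum_{j<k}P_j$. Let $h^{(k)}$ be obtained from $h$ by setting, inside $W$, $a_j=0$ for $j\ge k$ and $u_j=0$ for $j>k$. These two functions are determined by
$$(d_j,r_j)_{j\le k}\quad\text{and}\quad(e_j,Bd_j)_{j<k}.\tag{5}$$

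**Lemma 6 (locality).** *The oracles of $h$ and $h^{(k)}$ agree at $x$ if $\|x\|>2\rho_1$. They also agree if $a_j<1$ for all $j\ge k$ and $u_j<1$ for all $j>k$. The oracles of $P$ and $P^{(k)}$ agree, for every step $\vartheta$, at each $y\notin\bigcup_{j\ge k}\mathcal G_j$.*

*Proof.* Under either condition on $x$, the functions $h$ and $h^{(k)}$ coincide near $x$.

If $y$ lies in no gate, then it minimizes both $P$ and $P^{(k)}$, with value $0$. Both gradients vanish, and both proximal sets equal $\{y\}$.

Suppose that $y\in\mathcal G_j$ with $j<k$. Both functions are nonnegative and vanish at a nearest boundary point $y'$ of $\mathcal G_j$. So every proximal point of either function is within $\|y-y'\|$ of $y$. It therefore lies in the closure of $\mathcal G_j$, where the two functions agree. ∎

### 6.2 Proof of Theorem 2

We use three known facts.

- **(F1)** A standard Gaussian $m\times m$ matrix $X$ satisfies $\mathbb P(\|X\|>2\sqrt m+t)\le e^{-t^2/2}$ [22, Theorem II.13].
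- **(F2)** If $d$ is uniform on the unit sphere of a $k$-dimensional subspace and $v\ne0$ is fixed, then $\mathbb P(\langle v,d\rangle\ge1)\le e^{-k/(2\|v\|^2)}$ [23, Lemma 2.2].
- **(F3)** Let $X$ be a square-integrable random vector, and let $g$ be an independent standard Gaussian vector. Then [20]
$$I(X;\sqrt\gamma X+g)=\frac12\int_0^\gamma\mathbb E\big\|X-\mathbb E[X\mid\sqrt sX+g]\big\|^2\,ds.$$

**The term $\sigma^2\varepsilon^{-2}$.** Fix a unit vector $v$. Take
$$h(x)=\tfrac12\|x\|^2+\langle v,x\rangle,\qquad P(y)=-\langle v,y\rangle,\qquad M=(1+\theta+\sigma g/2)I,$$
where $g$ is a standard normal scalar and $\theta=\pm2\varepsilon$. Assumption 1 holds, with gap $2\varepsilon^2$.

Any $\varepsilon$-critical point satisfies $\|x-\theta v\|\le\varepsilon$, so it determines $\theta$. The two laws of $N$ samples must therefore be at total variation distance at least $1/3$. Their Kullback–Leibler divergence is $32N\varepsilon^2/\sigma^2$. Pinsker's inequality gives $N\ge\sigma^2/(144\varepsilon^2)$.

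**Scaling.** For a small constant $\kappa\le1$, put $\rho=\kappa^2/(4\varepsilon)$. Replace the functions of Section 6.1 by
$$\kappa^3\rho^{-2}h(\rho x/\kappa)\quad\text{and}\quad\kappa^3\rho^{-2}P(\rho y/\kappa).$$
By Lemma 4, admissible data then satisfy items 2–4 of Assumption 1 with $\Lambda=2$. An $\varepsilon$-critical point $x$ of the scaled problem gives the $\frac14$-critical point $\rho x/\kappa$ of the unscaled one. The two sets of oracles are equivalent, so we work with the unscaled problem.

**The random instance.** Let $J=\lceil b\rceil+J_0$, where the integer constant $J_0$ is chosen at the end. Put
$$r_*=2^{-J}\rho,\qquad\tau=\sigma r_*,\qquad T=\Big\lfloor\frac{\Delta\rho^2}{150r_*}\Big\rfloor.$$
If $\Delta r_*\le8K$, then $2^{-b}\Delta\le C\varepsilon$, and the bound just proved suffices. Assume therefore that $\Delta r_*>8K$. Then $r_*>8K$ and $4^J\le T\le\rho^2$. Moreover,
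$$T\tau^2\ge\sigma^2\Delta\rho^32^{-J}/300.$$
It remains to derive a contradiction from
$$N\le T\tau^2.\tag{6}$$

Let $n'=\lceil C_2\rho^2\ln(Q\rho)\rceil$ with $C_2$ large, and let $m=n-n'$. The hypothesis on $n$ allows us to assume that $n\ge10n'\ln(Q\rho)$. Draw the following objects independently:

- uniformly random orthonormal families $(d_k)$ and $(e_k)$;
- i.i.d. radii with $\mathbb P(r_k=2^jr_*)=\pi_j$, where $\pi_j$ is proportional to $3^{-j}$ for $0\le j\le J$;
- standard Gaussian $m\times m$ matrices $X,\Xi^1,\Xi^2,\dots$.

Set
$$B=\frac X{5r_*\sqrt m},\qquad M^i=A+\operatorname{diag}\Big(\frac{\sigma\,\Xi^i}{5\sqrt m},0\Big).$$
Observing $M^i$ is equivalent to observing $Y^i=X+\tau\Xi^i$. By (F1),
$$\mathbb E\exp(\|M^i-A\|^2/\sigma^2)\le e^{8/25}(1-4/25)^{-1}<2.$$
We have $\frac233^{-j}\le\pi_j\le3^{-j}$, so $\mathbb Er_k\le3r_*$. By Markov's inequality and (F1), with probability at least $0.96$ the data are admissible and $\|B\|\le1/r_*\le C2^b\varepsilon$.

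The contradiction is reached through four milestones. Their constants do not depend on $J_0$.

**Milestone 1: the gates must be passed in order.** We define a simulated run with a *level*, initially $1$. At level $k$, queries are answered using $h^{(k)}$ and $P^{(k)}$. When a $P$-query at level $k\le T$ lies in $\mathcal G_k$, the level becomes $k+1$, and that query is answered at the new level. The simulation is cut off if it would exceed $Q$ steps or $N$ samples. It is defined for all data, admissible or not.

Call a step at level $k$ *premature* in either of two cases:

- it is an $h$-query or an output with $\|x\|\le2\rho_1$, and either $a_j\ge1$ for some $j\ge k$ or $u_j\ge1$ for some $j>k$;
- it is a $P$-query in $\mathcal G_j$ for some $j>k$.

In the second case, admissibility implies that $v=(I+B)^{-1}u$ is within $4K\le r_j/2$ of $r_jd_j$. Hence $\langle2v/\|v\|,d_j\rangle\ge1$.

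Condition on the seed, $X$, the noise, the radii, $(d_j)_{j\le k}$ and $(e_j)_{j<k}$. By (5), these determine every action taken at level $k$. Each remaining direction is uniform on the unit sphere of a subspace of dimension at least $n'/2$. By (F2), the probability of admissible data together with a premature step is at most
$$2QT^2\exp\big(-n'/(16\rho_1^2)\big)\le0.02.$$

For admissible data without premature steps, Lemma 6 shows that the true and simulated runs coincide. By Lemma 5, such a run can succeed only at level $T+1$. The simulation therefore reaches level $T+1$ with probability at least $\frac23\cdot0.96-0.02>\frac12$.

Fix a seed for which this remains true. From now on we consider only the simulation. It reaches each level $k$ with probability $p_k\ge\frac12$.

**Milestone 2: most levels are short.** For $\gamma\in[1,4^J]$, put $N_\gamma=\lfloor\gamma\tau^2/2\rfloor\ge\gamma\tau^2/4$. Call level $k$ *long* if it is reached but is not passed within $N_\gamma$ new samples. Let
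$$f_k(j,\gamma)=\mathbb P(\text{level }k\text{ is long}\mid r_k=2^jr_*).$$
A run has at most $1+N/N_\gamma$ long levels. By (6) and $\gamma\le T$,
$$\frac1T\sum_{k=1}^Tf_k(j,\gamma)\le\frac{1+N/N_\gamma}{T\pi_j}\le\frac{8\cdot3^j}\gamma.\tag{7}$$

**Milestone 3: a short level gives an estimator.** Let $\mathcal C_k$ be the configuration when level $k$ is reached, before the pending query is answered. It consists of the step counter, the memory string, and the index $\iota$ and value $Y^\iota$ of the latest sample. Put $\mathcal C_k=\perp$ if level $k$ is not reached. Let
$$H_k=\big((e_i)_{i\le T},\,(d_i,r_i,Xd_i)_{i<k}\big).$$
The configuration $\mathcal C_k$ is a function of $H_k$, $X$ and the noise. So, given $H_k$, the pair $(d_k,r_k)$ is independent of $X$, the noise and $\mathcal C_k$.

Let $\Pi_k$ be the projection onto $\{d_1,\dots,d_{k-1}\}^\perp$. Given $H_k$, the matrix $X(I-\Pi_k)$ is known, and $X\Pi_k$ is standard Gaussian in a space of dimension $D_k=m(m-k+1)$.

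Let $Z_s$ be $sX$ plus an independent standard matrix Brownian motion at time $s$. Define
$$\mu_k(\gamma)=D_k^{-1}\,\mathbb E\big\|X-\mathbb E[X\mid H_k,\mathcal C_k,Z_\gamma]\big\|_F^2.$$
The endpoint $Z_\gamma$ is a sufficient statistic of $(Z_s)_{s\le\gamma}$ for $X$. Also, $d_k$ is uniform on the unit sphere of the range of $\Pi_k$. Consequently, every function $\hat v$ of $(H_k,\mathcal C_k,d_k,(Z_s)_{s\le\gamma})$ satisfies
$$\mathbb E\|\hat v-Xd_k\|^2\ge m\,\mu_k(\gamma).\tag{8}$$

Fix $j$ and $\gamma\in[1,4^J]$. We construct such a function $\hat v$. If $\mathcal C_k=\perp$, take $\hat v=Z_\gamma d_k/\gamma$.

Otherwise, put $r=2^jr_*$ and restart the algorithm from $\mathcal C_k$. Answer all its queries using $h^{(k)}$ and $P^{(k)}$ with $r_k=r$, which is possible by (5). Supply the new samples
$$\tau^2\big(Z_{i/\tau^2}-Z_{(i-1)/\tau^2}\big),\qquad i=1,\dots,N_\gamma.$$
Stop when the run ends or asks for a further sample. Only $(Z_s)_{s\le\gamma/2}$ has been used. Unread samples have independent noise, so until $\mathcal G_k$ is hit, this replay has the law of level $k$ conditioned on $r_k=r$.

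For each $P$-query $(u,a)$ of the replay, list the candidate $5r_*\sqrt m\,(u/r-d_k)$. A query in $\mathcal G_k$ gives a candidate within $10K2^{-j}\sqrt m$ of $Xd_k$. Add the fallback candidate $2Z_{\gamma/2}d_k/\gamma$. Let $\hat v$ be the candidate closest to
$$\frac2\gamma\,(Z_\gamma-Z_{\gamma/2})d_k=Xd_k+\sqrt{2/\gamma}\,g'.$$
Here $g'$ is standard Gaussian and independent of the list and of $Xd_k$.

Let $v^*$ be the candidate closest to $Xd_k$. Let $\zeta$ be the maximum of $|\langle g',v-v^*\rangle|/\|v-v^*\|$ over the candidates $v\ne v^*$, or $0$ if there are none. There are at most $Q$ of them, so $\mathbb E\zeta^2\le C\ln(2Q)$. Expanding the squares in the definition of $\hat v$ gives
$$\|\hat v-Xd_k\|^2-\|v^*-Xd_k\|^2\le2\sqrt{2/\gamma}\,\zeta\,\|\hat v-v^*\|.$$
By the triangle inequality, it follows that
$$\|\hat v-Xd_k\|\le\|v^*-Xd_k\|+2\sqrt{2/\gamma}\,\zeta.$$

For a standard Gaussian $g\in\mathbb R^m$ and any event $E$, we have $\mathbb E[\|g\|^2\mathbf 1_E]\le m\mathbb P(E)+\sqrt{2m}$. Apply this to the error of $\hat v$ on the event $\mathcal C_k=\perp$. Apply it also to the error of the fallback on the event that the replay misses the gate, which has probability $f_k(j,\gamma)$. Together with (8), this gives
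$$\gamma\mu_k(\gamma)\le1-p_k+C\Big(\gamma4^{-j}+f_k(j,\gamma)+\frac1{\sqrt m}+\frac{\ln(2Q)}m\Big).\tag{9}$$

Now choose $j=j(\gamma)=\min\{J,\lfloor\log_{7/2}\gamma\rfloor\}$. Splitting the integral according to the value of $j$ gives
$$\int_1^{4^J}\Big(4^{-j}+\frac{3^j}{\gamma^2}\Big)d\gamma\le1+\frac72\sum_{j\ge0}\Big(\frac78\Big)^j+\sum_{j\ge0}\Big(\frac67\Big)^j=36.$$
Since $J\le\log_2\rho$, the bound on $n$ also gives $J\big(m^{-1/2}+\ln(2Q)/m\big)\le C$.

Divide (9) by $\gamma$, integrate, and average over $k$ using (7). We find an index $k\le T$ such that
$$\int_1^{4^J}\mu_k(\gamma)\,d\gamma\le(1-p_k)J\ln4+C.\tag{10}$$

**Milestone 4: counting the information.** Fix this $k$. The chain rule and (F3), applied conditionally, give
$$\begin{aligned}I(X;\mathcal C_k\mid H_k)&\ge I(X;Z_{4^J}\mid H_k)-I(X;Z_{4^J}\mid H_k,\mathcal C_k)\\&=\frac{D_k}2\int_0^{4^J}\Big(\frac1{1+\gamma}-\mu_k(\gamma)\Big)d\gamma.\end{aligned}$$
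The integrand is nonnegative, since conditioning on $\mathcal C_k$ cannot increase the mean square error. Discarding the interval $[0,1]$ and using (10), we obtain
$$I(X;\mathcal C_k\mid H_k)\ge D_k\,(p_kJ\ln2-C).\tag{11}$$

We next bound this information from above. The variable that equals either $\perp$ or the pair (counter, string) has entropy at most $\ln(2Q)+p_kbn^2\ln2$.

It remains to account for $(\iota,Y^\iota)$, where we set $\iota=1$ on the event $\mathcal C_k=\perp$. Let $\varphi$ be the density of $\tau\Xi^1$. Given $(X,H_k)$, the density of $(\iota,Y^\iota)$ at $(i,Y)$ is at most $\varphi(Y-X)$. Use as a reference measure the product of the uniform law on $\{1,\dots,Q\}$ and $\varphi$. This gives
$$\begin{aligned}I(X,H_k;\,\iota,Y^\iota)&\le\ln Q+\mathbb E\ln\frac{\varphi(Y^\iota-X)}{\varphi(Y^\iota)}\\&\le\ln Q+\frac{\mathbb E\|X\|_F^2}{2\tau^2}+\frac1\tau\,\mathbb E\max_{i\le Q}\langle X,\Xi^i\rangle\\&\le\ln Q+\frac{m^2}2+m\sqrt{2\ln Q}.\end{aligned}$$
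Hence
$$I(X;\mathcal C_k\mid H_k)\le p_kbn^2\ln2+Cm^2.\tag{12}$$

**Combining the milestones.** We have $p_k\ge\frac12$, $D_k\ge(n-2n')^2$ and $b\le\log_2\rho$. Comparing (11) with (12) therefore yields
$$J\le\frac{bn^2}{D_k}+C\le b\Big(1+\frac{8n'}n\Big)+C\le b+C.$$
This is false when $J_0$ is large enough. Hence (6) fails, and $N\ge c\,\sigma^2\Delta2^{-b}\varepsilon^{-3}$. Together with the first bound, this proves the inequality in the theorem.

When $2^{-b}\Delta\ge C\varepsilon$, the second term dominates, and only the smooth Gaussian instances are needed. This proves the last assertion. ∎

## 7 Conclusion

Under Assumption 1 and in high dimension, we have determined the memory–sample tradeoff of (P) up to logarithmic factors. For $\Delta$ of order one, the rate $\varepsilon^{-2}$ requires about $n^2\log_2(1/\varepsilon)$ bits. This is the cost of storing the averaged operator to accuracy $\varepsilon$, so storage on the scale used in [1] cannot be avoided at that rate. Below that budget, each bit per entry that is given up doubles the sample complexity, until it reaches $\varepsilon^{-3}$.

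Three questions remain open. Our bounds differ by a factor of order $\ell^5$. The lower bound needs a dimension slightly larger than $\varepsilon^{-2}$. Finally, it treats $h$ and $P$ as black boxes chosen together with $A$, and we do not know the tradeoff when both functions are given explicitly.

## Appendix: Sampling Mechanism Proofs

*Proof of Lemma 1.* We follow the trace method of [24]. Let $S_i$ be the symmetric matrix with off-diagonal blocks $D_i$ and $D_i^T$ and zero diagonal blocks. For $\theta>0$,
$$e^{\theta S_i}\preceq\theta S_i+\big(e^{\theta\|D_i\|}-\theta\|D_i\|\big)I.$$

If $\theta\nu_i\le1$, use $e^s-s\le e^{s^2}$ and Jensen's inequality. They bound the conditional mean of the scalar factor by $2^{\theta^2\nu_i^2}$. If $\theta\nu_i>1$, use $\theta\|D_i\|\le\theta^2\nu_i^2/4+\|D_i\|^2/\nu_i^2$. This bounds it by $2e^{\theta^2\nu_i^2/4}$. In both cases,
$$\mathbb E[e^{\theta S_i}\mid\mathcal F_{i-1}]\preceq e^{\theta^2\nu_i^2}I.$$

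By the Golden–Thompson inequality, the process
$$\operatorname{tr}\exp\Big(\theta\sum_{j\le i}S_j-\theta^2\sum_{j\le i}\nu_j^2\,I\Big)$$
is a supermartingale with initial value at most $2n$. The largest eigenvalue of $\sum_iS_i$ is $\|\sum_iD_i\|$. Markov's inequality with $\theta=\sqrt L/(2\nu)$ completes the proof. ∎
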